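# Round Complexity of Training Collaborative Inference Systems: The Case of Convex Early Exit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Collaborative Inference System (CIS) spreads an early exit network over a hierarchy of nodes, and each exit serves a known fraction of the requests. Kaplan et al. (2024) proposed weighting the training loss by these serving rates. We determine how the rates govern the communication needed to minimize that loss in two convex models, with local computation unrestricted.

In the first model, each tier of a chain has a private linear stage that does not expand its input, a convex regularizer, and a squared-loss exit with positive serving rate. The optimal worst-case contraction of the error per round is exactly $(1-\theta)/(1+\theta)$. Here $\theta$ is an explicit function of the serving rates alone, so the conditioning of the data plays no role. For a device and a cloud, $\theta^2$ is the fraction served on the device. The rate is attained by exchanging vectors of length $n$, the number of training predictions, between adjacent tiers. The lower bound is information-theoretic: for any fixed number of rounds and large $n$, it covers all randomized protocols that send $o(n^2)$ bits. Without the device's exit, no such protocol can guarantee to halve the loss.

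The second model is federated learning with smooth, strongly convex losses in $n$ dimensions. For the same class of protocols, we determine the leading term of the round complexity within a factor of $1.07$. We determine it exactly when one node has at least half of the weight or the nodes split into two groups of equal weight.

## 1 Introduction

Phones and sensors can run only small models, so they often answer easy requests themselves and pass the others to an edge server or a cloud. Early exit networks suit such Collaborative Inference Systems (CISs): each tier adds a stage of computation and can return a prediction (Teerapittayanon et al. 2016, 2017).

Kaplan et al. (2024) observed that the fractions $\Lambda_1,\dots,\Lambda_E$ of requests served at the exits are known before training, and used them to weight the exit losses. They bounded the error of a Federated Learning (FL) algorithm by generalization, bias and optimization terms. Their optimization term decays as $1/T$ over $T$ rounds and depends on smoothness and strong convexity constants. They note that these constants are hard to estimate, which makes the bound difficult to use for configuring a system. An upper bound for one algorithm also cannot tell whether some serving rates make training intrinsically harder than others.

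We ask how many rounds are necessary and sufficient for given serving rates. For a linear model split across tiers, the worst-case answer depends on nothing but those rates and the target error. With a single exit, the best model may require two tiers to make huge contributions that almost cancel, and agreeing on them is slow. An exit between the two tiers penalizes this cancellation, and its serving rate sets the size of the penalty.

Optimality requires a separate argument. The usual multi-round lower bounds in distributed optimization restrict how nodes form their iterates or access their own data. A real node knows its data completely and can send any encoding of it. Our lower bounds restrict only the numbers of rounds and bits.

**Contributions.**

1. For split linear models with nonexpansive stages, squared loss and convex regularizers, we give a neighbor-to-neighbor algorithm whose error decays as $r(\Lambda)^T$. The factor $r(\Lambda)<1$ is explicit for every vector of positive serving rates (Theorem 1).
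2. We prove that $r(\Lambda)$ is exactly optimal among all randomized protocols that send at most a constant times $n^2/(T+1)^5$ bits, when $n$ is large relative to $T$. A server or all-to-all links do not help (Theorem 2).
3. For FL with smooth, strongly convex local losses, we prove a $\sqrt\kappa\log(1/\epsilon)$-type round lower bound for the same class of protocols. We determine its dependence on the node weights and match its leading constant within a factor of $1.07$ (Theorem 3).
4. We derive configuration rules for the split model that use only the serving rates.

All results concern optimization error in convex models with free local computation. They do not cover nonconvex training of a backbone.

## 2 Background and Related Work

We review CISs, split training with early exits, and round complexity.

### 2.1 Collaborative Inference Systems

In the formulation of Kaplan et al. (2024), arrival rates and link capacities determine the serving rates, and training minimizes the resulting weighted sum of exit losses. We adopt this objective. Later work on early exits studies personalization (B. Liu et al. 2026) and consistent losses for adaptive inference (S. X. Liu et al. 2026). Shulgin and Richtárik (2023) analyze the related method of independent subnetwork training on quadratics.

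### 2.2 Split Training with Early Exits

In split learning (Gupta and Raskar 2018) and assisted learning (Xian et al. 2020), parties train different parts of one predictor. Exits that add a correction to the previous prediction appear in boosted dynamic networks (Yu et al. 2023). Intermediate losses have long been used to ease optimization (Lee et al. 2015), and have recently been studied through optimal control (Püttschneider et al. 2026). We quantify their effect on communication.

### 2.3 Round Complexity

Arjevani and Shamir (2015) proved that order $\sqrt\kappa\log(1/\epsilon)$ rounds are needed at condition number $\kappa$, under a span-type assumption on the algorithm. Their bound without that assumption covers one round. Chen et al. (2017) treat partitioned features under similar restrictions, and Woodworth et al. (2018) treat randomized algorithms with limited oracle access.

Bounds for unrestricted protocols (Tsitsiklis and Luo 1987; Vempala et al. 2020; Korhonen and Alistarh 2021) count bits and do not give this dependence of rounds on $\kappa$. We know of no earlier multi-round bound that gives it for unrestricted protocols. Our proof combines the chain construction of Nesterov (2004), divided between two parties as in Arjevani and Shamir, with an analogue for vectors of pointer chasing (Nisan and Wigderson 1993).

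Our algorithms are instances of Peaceman–Rachford splitting (Lions and Mercier 1979). Its contraction analysis and the use of diagonal scalings are known (Giselsson and Boyd 2017), and FedSplit applies it to FL (Pathak and Wainwright 2020). Exchanging reflected messages along links comes from domain decomposition (Lions 1990). Scaling a tridiagonal matrix to unit diagonal is optimal by Forsythe and Straus (1955). Our algorithmic contribution is a choice of link weights for which the method meets the lower bound.

## 3 Round-Optimal Training for CISs

We define the models (Sec. 3.1), describe the algorithm (Sec. 3.2), state the guarantees (Sec. 3.3), and derive configuration rules (Sec. 3.4).

### 3.1 Problem Formulation

**Split model.** There are $E\ge2$ tiers in a chain, with serving rates $\Lambda_e>0$ summing to one. The vector $u_e\in\mathbb R^n$ lists the predictions of exit $e$ on a common training set. Tier $e$ transforms the previous predictions and adds a trainable contribution $g_e\in\mathbb R^n$:
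$$u_0=0,\qquad u_e=A_eu_{e-1}+g_e .$$
Given targets $y_1,\dots,y_E\in\mathbb R^n$, the objective is
$$F(g)=\frac12\sum_{e=1}^E\Lambda_e\|u_e-y_e\|^2+\sum_{e=1}^E R_e(g_e). \tag{1}$$
The rates and targets are public. The matrix $A_e$ and the function $R_e$ are private to tier $e$. We set $y_0=0$ and $A_1=I$.

The main example has $A_e=I$ and common labels $y_e=y$. Tier $e$ owns a frozen backbone with feature matrix $X_e$ and trains a linear head, so $g_e=X_ew_e$. Then $R_e$ is zero on the column space of $X_e$ and infinite elsewhere. Ridge penalties, lasso penalties and norm constraints on $w_e$ give other choices of $R_e$.

**Federated model.** There are $N\ge2$ nodes with public weights $\lambda_i>0$ summing to one. Node $i$ has a private loss $F_i:\mathbb R^n\to\mathbb R$, and the objective is
$$F(w)=\sum_{i=1}^N\lambda_iF_i(w). \tag{2}$$
This is the form of the empirical objective of Kaplan et al. When each node trains its own exit, $\lambda_i$ is that exit's serving rate times the node's share of that exit's data.

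**Protocols.** A *$(T,S)$-protocol* has $T$ rounds. In each round, all parties simultaneously post messages on a public board. The messages have prescribed lengths totaling at most $S$ bits over all rounds. A message may be any measurable function of the sender's input, the public data, the earlier rounds and a shared random seed.

In the split model, tier $e$ finally outputs $\hat g_e$, using everything it knows. In the federated model, a server outputs $\hat w$ from the board, the public data and the seed. Messages from a server are free in this definition, because everyone can compute them. We write $F^\star$ for the minimum of $F$.

### 3.2 The Training Algorithm

With the convention $1/\Lambda_0=0$, put
$$\tau_e=\frac1{\Lambda_{e-1}}+\frac1{\Lambda_e}.$$
Let $J$ be the symmetric $E\times E$ matrix whose only nonzero entries are
$$J_{e,e+1}=J_{e+1,e}=\frac1{\Lambda_e\sqrt{\tau_e\tau_{e+1}}}.$$
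Let $\sigma=\|J\|$ be its Perron eigenvalue and $v$ its positive unit eigenvector. Appendix A shows that $0<\sigma<1$. Define
$$\theta=\sqrt{1-\sigma^2},\qquad r=\frac{1-\theta}{1+\theta},\qquad \rho=\sqrt r. \tag{3}$$

Tier $e$ divides $\tau_e$ between its links to its parent $e+1$ and its child $e-1$:
$$a_e=\frac{\tau_eJ_{e,e+1}v_{e+1}}{\sigma v_e},\qquad b_e=\frac{\tau_eJ_{e,e-1}v_{e-1}}{\sigma v_e},$$
with $a_E=b_1=0$. It also forms the matrix
$$H_e=\Big(\frac1{\Lambda_e}-a_e\Big)(I-A_eA_e^\top)+\theta\,(a_eI+b_eA_eA_e^\top).$$
We write $\|x\|_M^2=\langle x,Mx\rangle$.

**Algorithm 1: Split training with damped reflections.** Tier $e$ stores the last messages $m_e^+$ from its parent and $m_e^-$ from its child, both initially zero. For $t=0,\dots,T$, all tiers do the following in parallel.

1. Form the target $z_e=y_e-A_ey_{e-1}+\theta\big(\sqrt{a_e}\,m_e^++\sqrt{b_e}\,A_em_e^-\big)$.
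2. Fit $g_e=\arg\min_g\big\{R_e(g)+\tfrac12\|g-z_e\|^2_{H_e^{-1}}\big\}$ and set $p_e=H_e^{-1}(z_e-g_e)$.
3. If $t=T$, output $g_e$.
4. Otherwise, send $\rho(2\sqrt{a_e}\,p_e-m_e^+)$ to the parent and $\rho(2\sqrt{b_e}\,A_e^\top p_e-m_e^-)$ to the child, where these exist.

When $A_e=I$, we have $H_e=\theta\tau_eI$. Step 2 is then an ordinary regularized least-squares fit on the tier's own features.

### 3.3 Theoretical Results

The first two assumptions concern the split model.

**Assumption 1.** $\|A_e\|\le1$ for every $e$.

**Assumption 2.** Each $R_e:\mathbb R^n\to[0,\infty]$ is closed and convex, and $R_e(0)=0$.

These allow singular feature matrices and arbitrarily small angles between the feature spaces of different tiers. All proofs are in the Technical Appendix.

**Theorem 1.** *Under Assumptions 1–2, after $T\ge0$ rounds Algorithm 1 satisfies*
$$F(\hat g)-F^\star\le 6\,\theta^{-2}\,r^{T+1}F^\star .$$
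*With messages rounded to $O\big(\log\frac{En}{\theta r^T}\big)$ bits per coordinate, it satisfies*
$$F(\hat g)-F^\star\le 10\,\theta^{-2}\,r^{T+1}F(0).$$

Our lower bounds use the following condition, in which $C_0$ is an absolute constant:
$$n^2\ge C_0\,(T+1)^5\,(S+T+1). \tag{4}$$
For fixed $T$, it allows a number of bits proportional to the number of entries in an $n\times n$ feature matrix.

**Theorem 2.** *Fix any positive serving rates, and suppose that (4) holds. For every $(T,S)$-protocol there is an instance of (1) with $F(0)>0$ on which*
$$\mathbb E\,F(\hat g)-F^\star\ge\tfrac38\,\Lambda_1v_1^2\,\theta^2\,r^{T+1}F(0).$$
*The instance has $A_e=I$, common labels, and unregularized linear heads on $\Theta(n)$ features.*

The prefactors in both theorems depend only on $\Lambda$, which gives the following.

**Corollary 1.** *Fix positive serving rates, $\epsilon\in(0,1)$, and a bit budget $S(n)$ that is $\omega(n\log n)$ and $o(n^2)$. For all large $n$, the least number of rounds that guarantees expected error at most $\epsilon F(0)$ under Assumptions 1–2 is*
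$$\frac{\ln(1/\epsilon)}{\ln\frac{1+\theta}{1-\theta}}+O_\Lambda(1).$$

The next result shows that the early exit is what makes such a guarantee possible.

**Proposition 1.** *Let $E=2$ and $(\Lambda_1,\Lambda_2)=(0,1)$, and suppose that (4) holds. For every $(T,S)$-protocol there is an instance with $A_e=I$ and unregularized linear heads such that $F^\star=0$ and $\mathbb E\,F(\hat g)\ge\frac9{16}F(0)>0$.*

We turn to the federated model. We use the smoothness and strong convexity assumptions of Kaplan et al., normalized and imposed on all of $\mathbb R^n$.

**Assumption 3.** Each $F_i$ is $1$-strongly convex and $\kappa$-smooth, with $\kappa>1$. The minimizers of $F$ and of every $F_i$ lie in the unit ball.

For $s\in(0,1)$, define
$$\theta_\kappa(s)=\Big(1+s(1-s)\frac{(\kappa-1)^2}{\kappa}\Big)^{-1/2},\qquad r_\kappa(s)=\frac{1-\theta_\kappa(s)}{1+\theta_\kappa(s)} .$$

**Theorem 3.** *Consider (2) under Assumption 3.*

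*(a) Let $s^+=\max\{\frac12,\max_i\lambda_i\}$. For each $T\ge1$, some $T$-round protocol achieves $F(\hat w)-F^\star=O\big(r_\kappa(s^+)^T\big)$. Each node posts one vector per round, with $O(T+\log n)$ bits per coordinate. The constants depend only on $\kappa$ and the weights.*

*(b) Let $s$ be the total weight of any nonempty proper subset of the nodes, and suppose that (4) holds. For every $(T,S)$-protocol there is a quadratic instance on which*
$$\mathbb E\,F(\hat w)-F^\star\ge\tfrac38\,\theta_\kappa(s)^2\,r_\kappa(s)^{T+1}.$$

The two rates coincide when a node has weight at least $1/2$ or some subset has weight exactly $1/2$. In the latter case the rate is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$, the known rate of FedSplit in squared distance.

In all other cases, some subset has weight in $[1/3,2/3]$. To find one, add nodes in decreasing order of weight until the total reaches $1/3$. We have
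$$\ln\frac1{r_\kappa(s)}=2\operatorname{arsinh}\frac{\sqrt\kappa}{(\kappa-1)\sqrt{s(1-s)}},$$
and $\operatorname{arsinh}$ is concave on $[0,\infty)$ and vanishes at zero. The coefficients of $\ln(1/\epsilon)$ in the two round bounds therefore differ by a factor of at most $\sqrt{9/8}<1.07$.

Finally, independence from the conditioning of the features extends to trees, input-dependent routing and other losses. For this extension we prove only an upper bound.

**Proposition 2.** *Suppose that example $k$ follows a path of nodes whose contributions add up, and is served at the $e$-th node of the path with a fixed probability $\Lambda^{(k)}_e>0$. Suppose that its loss is $1$-strongly convex and $\kappa_\ell$-smooth in the prediction. Let paths, probabilities and losses be public, and let each node have a private regularizer satisfying Assumption 2. Put $\theta_{\min}=\min_k\theta(\Lambda^{(k)})$. For $\epsilon\le1/2$, the optimality gap of the total expected loss plus regularizers can be reduced to $\epsilon$ times its initial value in*
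$$O\big(\sqrt{\kappa_\ell}\;\theta_{\min}^{-1}\log(1/\epsilon)\big)$$
*rounds. In each round, every node posts one real number per example whose path contains it.*

### 3.4 Configuration Rules

In the split model, the optimal rate can be computed before seeing any data.

**Proposition 3.** *The quantities in (3) have the following properties.*

*(a) For $E=2$, $\theta^2=\Lambda_1$. For $E=3$,*
$$\theta^2=\frac{\Lambda_1\Lambda_2}{(\Lambda_1+\Lambda_2)(\Lambda_2+\Lambda_3)}.$$

*(b) For equal rates, $\theta=\sin\frac{\pi}{2E}$.*

*(c) If $\Lambda_{e+1}\le\beta\Lambda_e$ for all $e<E$ and some $\beta<1$, then $r\le\beta$.*

*(d) As a function of the ratios $\Lambda_{e+1}/\Lambda_e$, the factor $r$ is nondecreasing in each ratio.*

Equal weights thus cost about $(E/\pi)\ln(1/\epsilon)$ rounds for large $E$, to leading order in $\epsilon$. When traffic decays geometrically along the chain, the number of rounds is bounded independently of the depth.

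By (a), a nearly unused exit slows training even when it lies in the middle of the chain. With $\Lambda_1$ and $\Lambda_3$ bounded away from zero, the cost grows as $\Lambda_2^{-1/2}$.

Kaplan et al. suggest moving training weight toward deep exits when stochastic gradient noise dominates. Part (d) applies to any positive training weights and describes the other regime. When local fits are exact and rounds are the bottleneck, tilting the weights toward deep exits never improves the worst-case rate.

## 4 Rates for Standard Serving Settings

Table 1 evaluates Proposition 3(a) at the seven serving rate settings of Kaplan et al., treating each network layer as one tier. The entries are computed from the formula and are not measurements.

**Table 1.** Optimal asymptotic worst-case rates for a device–edge–cloud chain.

| Serving rates (%) | 80-15-5 | 60-30-10 | 45-35-20 | equal | 20-35-45 | 10-30-60 | 5-15-80 |
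|---|---|---|---|---|---|---|---|
| Contraction $r$ | 0.114 | 0.172 | 0.251 | 0.333 | 0.430 | 0.552 | 0.669 |
| Rounds per tenfold error reduction | 1.1 | 1.3 | 1.7 | 2.1 | 2.7 | 3.9 | 5.7 |

## 5 Conclusion

For split linear early exit models with nonexpansive stages and squared loss, the serving rates determine the optimal convergence rate exactly. Messages between adjacent tiers attain it, and protocols with subquadratic communication cannot improve on it in high dimension. The same lower-bound method removes span and oracle restrictions from the round complexity of smooth, strongly convex FL. Two questions remain open: whether the factor $\sqrt{9/8}$ in the federated model can be removed, and what happens when the backbones are trained as well.

# Technical Appendix

For any $\sigma\in(0,1)$, the quantities in (3) satisfy
$$\sigma=\frac{2\rho}{1+\rho^2},\qquad 1-\sigma\le\theta\le1-\rho^2,\qquad (1+\theta)(1+\sigma)<3. \tag{5}$$
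Matrices indexed by tiers or nodes act blockwise on tuples of vectors.

## A Upper Bounds

Both upper bounds follow from one lemma.

**Lemma 1.** *Let*
$$\Phi(g)=\tfrac12\|g-g^\circ\|^2_{K^{-1}}+R(g),$$
*where $R$ is closed, proper and convex. Suppose that $K=\Gamma+B^\top CB\succ0$, with $\Gamma\succeq0$, $C$ symmetric, and $\|C-I\|\le\sigma$ for some $\sigma\in(0,1)$. Define $\theta,r,\rho$ by (3), and put*
$$H=\Gamma+\theta B^\top B,\qquad W=(\theta I-C)(\theta I+C)^{-1}.$$
*Starting from $m^0=0$, iterate*
$$g^t+Hp^t=g^\circ+\theta B^\top m^t,\quad p^t\in\partial R(g^t),\qquad m^{t+1}=W(2Bp^t-m^t)+\zeta^t. \tag{6}$$
*Let $g^\star$ minimize $\Phi$, let $\Delta\ge\frac12\|g^\star-g^\circ\|^2_{K^{-1}}$, and put $M=2\sqrt{(1-\theta)\Delta}/\theta$.*

*(a) If all $\zeta^t=0$, then $\Phi(g^T)-\Phi(g^\star)\le6\,\theta^{-2}r^{T+1}\Delta$.*

*(b) If all $\|\zeta^t\|\le\eta:=(1-\rho)\rho^TM/4$, the same holds with $10$ in place of $6$. Moreover, $\|m^t\|\le3M$ for $t\le T$.*

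*Proof.* We have $H\succeq\theta K/2\succ0$. Hence the first part of (6) defines $g^t$ uniquely, as the minimizer of $R(g)+\frac12\|g-g^\circ-\theta B^\top m^t\|^2_{H^{-1}}$.

Every eigenvalue $c$ of $C$ satisfies $(c-1)^2\le1-\theta^2$, which is equivalent to
$$(\theta-c)^2\le2(1-\theta)c. \tag{7}$$
Since $(\theta+c)^2=(\theta-c)^2+4\theta c$, this gives $\|W\|\le\rho$. The eigenvalues $c=1-\sigma$ and $c=1+\sigma$ give the eigenvalues $\rho$ and $-\rho$ of $W$, respectively.

*Fixed point.* Optimality gives $p^\star\in\partial R(g^\star)$ with $g^\star=g^\circ-Kp^\star$. Put
$$m^\star=\theta^{-1}(\theta I-C)Bp^\star.$$
Then $g^\star+Hp^\star=g^\circ+\theta B^\top m^\star$. Also $2Bp^\star-m^\star=\theta^{-1}(\theta I+C)Bp^\star$, so $W(2Bp^\star-m^\star)=m^\star$. By (7),
$$\theta^2\|m^\star\|^2\le2(1-\theta)\langle Bp^\star,CBp^\star\rangle\le2(1-\theta)\langle p^\star,Kp^\star\rangle\le4(1-\theta)\Delta.$$
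Thus $\|m^\star\|\le M$.

*Contraction.* Write $\delta g=g^t-g^\star$, and similarly $\delta p$ and $\delta m$. Then $\delta g+H\delta p=\theta B^\top\delta m$. Monotonicity of $\partial R$ gives $\langle\delta p,\delta g\rangle\ge0$. Therefore
$$\|2B\delta p-\delta m\|^2=\|\delta m\|^2-\frac4\theta\langle\delta p,\delta g+\Gamma\delta p\rangle\le\|\delta m\|^2. \tag{8}$$
It follows that $\|m^{t+1}-m^\star\|\le\rho\|m^t-m^\star\|+\|\zeta^t\|$. For $t\le T$, the distance $\|m^t-m^\star\|$ is at most $\rho^tM$ in case (a) and at most $\frac54\rho^tM$ in case (b). In particular, $\|m^t\|\le3M$.

*Objective value.* Convexity gives $R(g^t)-R(g^\star)\le\langle p^t,\delta g\rangle$. The quadratic part has gradient $-p^\star$ at $g^\star$. By (5),
$$K\succeq\Gamma+(1-\sigma)B^\top B\succeq\frac{1-\sigma}\theta H.$$
Using also $\theta/(1-\sigma)\ge1$ and $\langle\delta p,\delta g\rangle\ge0$, we obtain
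$$\begin{aligned}\Phi(g^t)-\Phi(g^\star)&\le\langle\delta p,\delta g\rangle+\tfrac12\|\delta g\|^2_{K^{-1}}\\&\le\frac{\theta}{2(1-\sigma)}\|\delta g+H\delta p\|^2_{H^{-1}}\le\frac{\theta^2}{2(1-\sigma)}\|\delta m\|^2 .\end{aligned}$$
The last step uses $\theta BH^{-1}B^\top\preceq I$, which follows from $\theta B^\top B\preceq H$.

In case (a), at $t=T$ this is at most
$$\frac{2(1-\theta)}{1-\sigma}r^T\Delta=\frac{2(1+\theta)(1+\sigma)}{\theta^2}r^{T+1}\Delta\le6\,\theta^{-2}r^{T+1}\Delta .$$
Case (b) multiplies this bound by $25/16$. ∎

**Proof of Theorem 1.** Define $(Du)_e=u_e-A_eu_{e-1}$ and $g^\circ=Dy$. Since $g=Du$, objective (1) has the form of Lemma 1 with $K=D\operatorname{diag}(\Lambda)^{-1}D^\top\succ0$. Explicitly, with the term $A_{E+1}^\top p_{E+1}$ read as zero,
$$\langle p,Kp\rangle=\sum_{e=1}^E\frac1{\Lambda_e}\|p_e-A_{e+1}^\top p_{e+1}\|^2. \tag{9}$$
When all $A_e=I$, this says
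$$K=\operatorname{diag}(\tau)^{1/2}(I-J)\operatorname{diag}(\tau)^{1/2}. \tag{10}$$
Hence $I-J\succ0$. Since $J$ is nonnegative and irreducible, $0<\sigma<1$.

The equation $Jv=\sigma v$ and the definition of $J$ give
$$a_e+b_e=\tau_e,\qquad a_eb_{e+1}=(\sigma\Lambda_e)^{-2}\quad(e<E). \tag{11}$$
We claim that $a_e\le1/\Lambda_e$ for all $e$. Equality holds for $e=1$. If the claim holds for some $e<E$, then (11) gives $b_{e+1}\ge1/\Lambda_e$, and so $a_{e+1}\le1/\Lambda_{e+1}$. By Assumption 1,
$$\Gamma_e:=\Big(\frac1{\Lambda_e}-a_e\Big)(I-A_eA_e^\top)\succeq0 .$$

Let $\Gamma=\operatorname{diag}(\Gamma_e)$. Let $Bp$ have one component at each end of each link. On the link between $e$ and $e+1$, these components are $\sqrt{a_e}\,p_e$ and $\sqrt{b_{e+1}}\,A_{e+1}^\top p_{e+1}$. Let $X$ swap the two ends of every link. Expanding (9) and using (11) gives
$$K=\Gamma+B^\top(I-\sigma X)B .$$

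Apply Lemma 1 with $C=I-\sigma X$. The matrix $X$ has eigenvalues $\pm1$, so $W=\rho X$. Also $H=\operatorname{diag}(H_e)$. Thus (6) is exactly Algorithm 1. By Assumption 2,
$$\tfrac12\|g^\star-g^\circ\|^2_{K^{-1}}\le F^\star\le F(0).$$
Taking $\Delta=F^\star$ proves the first claim.

For the second claim, take $\Delta=F(0)$, which is public. If it is zero, $g=0$ is optimal. Otherwise, round each of the $2(E-1)n$ message coordinates to the nearest multiple of $\eta/\sqrt{En}$. The rounding error has norm at most $\eta$, so Lemma 1(b) applies. Each rounded coordinate has magnitude at most $3M$. Since $1-\rho\ge\theta/2$, it takes one of $O\big(\sqrt{En}/(\theta\rho^T)\big)$ values. ∎

**Proof of Theorem 3(a).** Put $\alpha_i=\lambda_i(\kappa-1)$. The function $h_i=\lambda_i(F_i-\frac12\|\cdot\|^2)$ is convex and $\alpha_i$-smooth. Every such function is a Moreau envelope (Bauschke and Combettes 2017, Ch. 18). That is, for some closed proper convex $R_i$,
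$$h_i(w)=\min_{g_i}\Big\{R_i(g_i)+\frac{\alpha_i}2\|w-g_i\|^2\Big\}.$$
Node $i$ can determine $R_i$ from $F_i$.

Substitute this into $F=\frac12\|\cdot\|^2+\sum_ih_i$ and minimize over $w$ first. The minimizer is $w(g)=\kappa^{-1}\sum_i\alpha_ig_i$, and the remaining objective is
$$\Phi(g)=\tfrac12\|g\|^2_{K^{-1}}+\sum_iR_i(g_i),\qquad K=\operatorname{diag}(1/\alpha_i)+\mathbf 1\mathbf 1^\top .$$
We have $\min\Phi=F^\star$ and $F(w(g))\le\Phi(g)$.

For $s\in(0,1)$, put $\alpha=s(\kappa-1)$ and $\bar\alpha=(1-s)(\kappa-1)$. Direct calculation gives
$$\sigma_\kappa(s)^2:=1-\theta_\kappa(s)^2=\frac{\alpha}{1+\alpha}\cdot\frac{\bar\alpha}{1+\bar\alpha}. \tag{12}$$
Take $s=s^+$ and $\sigma=\sigma_\kappa(s^+)$. We choose a positive diagonal $B$ such that $C=B^{-1}KB^{-1}$ satisfies $\|C-I\|\le\sigma$.

*Case $s^+=1/2$.* Take $B_{ii}^2=(\kappa+1)/(2\alpha_i)$. By Cauchy–Schwarz,
$$\operatorname{diag}(1/\alpha_i)\preceq K\preceq\kappa\operatorname{diag}(1/\alpha_i).$$
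Hence $\|C-I\|\le(\kappa-1)/(\kappa+1)=\sigma$.

*Case $s^+>1/2$.* Number the nodes so that $\lambda_1=s^+$. Take $B_{11}^2=(1+\alpha)/\alpha$, and $B_{ii}^2=(1+\bar\alpha)/\alpha_i$ for $i>1$. Consider the orthonormal vectors $(1,0,\dots,0)$ and $(0,\sqrt{\alpha_2/\bar\alpha},\dots,\sqrt{\alpha_N/\bar\alpha})$. On their span, $C$ acts as $\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix}$. On the orthogonal complement it acts as the scalar $1-\bar\alpha/(1+\bar\alpha)$. This scalar lies in $[1-\sigma,1]$ because $\bar\alpha\le\alpha$.

Now apply Lemma 1 with $\Gamma=0$ and $g^\circ=0$. At the optimum,
$$p_i^\star=\alpha_i(w^\star-g_i^\star)=\nabla h_i(w^\star).$$
Assumption 3 gives $\|p_i^\star\|\le\lambda_i(2\kappa+1)$. So $\Delta$ can be chosen to depend only on $\kappa$ and the weights.

In each of the first $T-1$ rounds, node $i$ posts $2B_{ii}p_i^t-m_i^t$, and everyone computes $m^{t+1}$. In round $T$ it posts $g_i^{T-1}$. The output $w(g^{T-1})$ has error $O(r_\kappa(s^+)^T)$.

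It remains to round the messages. All posted vectors have norm $O(1)$, by (8) and the strong convexity of $\Phi$. Hence $O(T+\log n)$ bits per coordinate give the accuracy required by Lemma 1(b). They also make the final rounding perturb the output by a vector $\zeta$ of norm $O(\rho^T)$. By smoothness,
$$F(w+\zeta)-F^\star\le2\,(F(w)-F^\star)+\kappa\|\zeta\|^2,$$
so the error bound is preserved. ∎

**Proof of Proposition 2.** Divide the contribution of the $e$-th node on the path of example $k$ by $\sqrt{\tau_e(\Lambda^{(k)})}$. Let $\sigma^2=1-\theta_{\min}^2$. Apply (10) to each example. In the new variables, the total loss is $\frac1{1+\sigma}$-strongly convex and $\frac{\kappa_\ell}{1-\sigma}$-smooth. Its condition number is therefore at most $\bar\kappa=4\kappa_\ell/\theta_{\min}^2$.

For such a function plus a closed convex regularizer, $t$ steps of accelerated proximal gradient descent multiply the optimality gap by at most $2(1-\bar\kappa^{-1/2})^t$ (Beck 2017, Thm. 10.42). The regularizer still separates over nodes, so each proximal step is local. Posting the current contributions lets everyone compute the next gradient. ∎

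## B Chasing a Vector Through Random Rotations

Let $L=T+1$. Let $Q_1,\dots,Q_L$ be independent with Haar law $h$ on $SO(d)$. The *odd team* knows the $Q_t$ with $t$ odd, and the *even team* knows the others. Fix a public unit vector $x_0\in\mathbb R^d$ and set $x_t=Q_tx_{t-1}$.

The teams can advance along this sequence by one step per round. The next lemma shows that they cannot go faster, even approximately.

**Lemma 2.** *There is an absolute constant $C_1$ such that the following holds whenever $d^2\ge C_1L^3(S+L)$. After any $(T,S)$-protocol, every vector $u$ computed by the team that does not hold $Q_L$ satisfies*
$$\mathbb E\operatorname{dist}(x_L,\mathbb Ru)^2\ge\tfrac34 .$$

We use concentration on the rotation group (Gromov and Milman 1983; Meckes 2019, Thm. 5.17). There is an absolute $c_0\in(0,1]$ such that, for $d\ge3$ and every $\phi$ that is $\ell$-Lipschitz in Frobenius norm,
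$$h\Big(\phi\ge\int\phi\,dh+t\Big)\le e^{-c_0dt^2/\ell^2}\qquad(t>0). \tag{13}$$

Fix an integer $1\le k<d$. For a random unit vector $x$ and a random variable $\mathcal G$, define
$$\delta(x\mid\mathcal G)=\sup_P\big(\mathbb E\|Px\|^2\big)^{1/2}.$$
The supremum runs over rank-$k$ orthogonal projections $P$ that are functions of $\mathcal G$. It is attained by projecting onto $k$ leading eigenvectors of $\mathbb E[xx^\top\mid\mathcal G]$. Mutual information below is measured in bits.

**Lemma 3.** *Let $d\ge3$, let $Q$ have law $h$, and let $Q$ and $Z$ be conditionally independent given $\mathcal G$. Let the unit vector $x$ and the rank-$k$ orthogonal projection $P$ be functions of $(\mathcal G,Z)$. Then*
$$\big(\mathbb E\|PQx\|^2\big)^{1/2}\le\delta(x\mid\mathcal G)+\sqrt{\frac kd}+\sqrt{\frac{2\,(I(Q;\mathcal G)+1)}{c_0kd}} .$$

*Proof.* Let $P_0$ project onto $k$ leading eigenvectors of $\mathbb E[xx^\top\mid\mathcal G]$, and put $x'=x-P_0x$. That matrix has trace one, so
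$$\mathbb E[x'x'^\top\mid\mathcal G]\preceq I/k.$$
By Minkowski's inequality,
$$\big(\mathbb E\|PQx\|^2\big)^{1/2}\le\delta(x\mid\mathcal G)+\big(\mathbb E\|PQx'\|^2\big)^{1/2}.$$

Fix a value of $\mathcal G$, and let $\nu$ be the conditional law of $Q$. For a deterministic matrix $O$, set
$$\phi(O)=\big(\mathbb E[\|POx'\|^2\mid\mathcal G]\big)^{1/2}.$$
Conditional independence gives $\mathbb E[\|PQx'\|^2\mid\mathcal G]=\int\phi^2\,d\nu$.

The function $\phi$ is a seminorm with $\phi(O)\le\|O\|_F/\sqrt k$, so it is $k^{-1/2}$-Lipschitz. A Haar rotation sends a fixed unit vector to a uniform one, so $\int\phi^2\,dh\le k/d$.

Put $\psi=(\phi-\sqrt{k/d})_+$ and $q=c_0kd$. By (13), $h(\psi\ge t)\le e^{-qt^2}$ for $t>0$. Integrating this tail gives $\int e^{q\psi^2/2}\,dh\le2$. The variational formula for relative entropy, in nats, then gives
$$\frac q2\int\psi^2\,d\nu\le\mathrm{KL}(\nu\,\|\,h)+\ln2 .$$
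The average of $\mathrm{KL}(\nu\,\|\,h)$ over $\mathcal G$ is $I(Q;\mathcal G)\ln2$. Hence
$$\mathbb E\int\psi^2\,d\nu\le\frac{2\,(I(Q;\mathcal G)+1)}q.$$
Since $\phi\le\sqrt{k/d}+\psi$, a second use of Minkowski's inequality finishes the proof. ∎

**Proof of Lemma 2.** The seed is independent of the matrices, so we may fix it. Let $\Pi_j$ be the transcript of the first $j$ rounds. For $0\le j\le T$, put
$$\mathcal F_j=(\Pi_j,Q_1,\dots,Q_j),\qquad\delta_j=\delta(x_{j+1}\mid\mathcal F_j).$$
Since $x_1$ is uniform on the sphere, $\delta_0=\sqrt{k/d}$.

We use an elementary fact. Suppose that $Z$ and $Z'$ are conditionally independent given $\mathcal F$, and that $U$ is a function of $(\mathcal F,Z')$. Then $Z$ and $Z'$ are conditionally independent given $(\mathcal F,U)$, and conditioning on $U$ does not change the conditional law of $Z$.

Each message and each matrix is a function of one team's input and the earlier transcript. By induction, the two teams' inputs are conditionally independent given every $\mathcal F_j$.

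Put $S_t=I(Q_t;\Pi_T\mid Q_1,\dots,Q_{t-1})$. By the chain rule,
$$\sum_{t=1}^LS_t=I(Q_1,\dots,Q_L;\Pi_T)\le S.$$

Fix $j<T$. Let $Z$ be the input of the team holding $Q_{j+1}$. The other team holds $Q_{j+2}$. Let $U$ consist of that other team's messages in round $j+1$, and put $\mathcal G=(\mathcal F_j,U)$. Then:

- $Q_{j+2}$ and $Z$ are conditionally independent given $\mathcal G$.
- The vector $x_{j+1}$ is a function of $(\mathcal F_j,Z)$, so $\delta(x_{j+1}\mid\mathcal G)=\delta_j$.
- $\mathcal F_{j+1}$ is a function of $(\mathcal G,Z)$.
- $\mathcal G$ is a function of $(\Pi_T,Q_1,\dots,Q_{j+1})$. Since $Q_{j+2}$ is independent of the earlier matrices, $I(Q_{j+2};\mathcal G)\le S_{j+2}$.

Apply Lemma 3 with $Q=Q_{j+2}$, $x=x_{j+1}$ and any rank-$k$ projection that is a function of $\mathcal F_{j+1}$. This gives
$$\delta_{j+1}\le\delta_j+\sqrt{\frac kd}+\sqrt{\frac{2(S_{j+2}+1)}{c_0kd}} .$$
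Summing and using Cauchy–Schwarz,
$$\delta_T\le L\sqrt{\frac kd}+\sqrt{\frac{2L(S+L)}{c_0kd}} .$$

Take $C_1=1024/c_0$, so that $d\ge32L^2$. Choose $k=\lfloor d/(16L^2)\rfloor\ge d/(32L^2)$. Both terms are then at most $1/4$, so $\delta_T\le1/2$.

Finally, let $Z'$ be the input of the team that does not hold $Q_L$. Conditional independence gives $\delta(x_L\mid\mathcal F_T,Z')=\delta_T$. The line $\mathbb Ru$ lies in a $k$-dimensional subspace determined by $(\mathcal F_T,Z')$. Hence
$$\mathbb E\operatorname{dist}(x_L,\mathbb Ru)^2\ge1-\delta_T^2\ge\tfrac34.\qquad∎$$

## C Lower Bounds

Set $L=T+1$ and $d=\lfloor n/(L+1)\rfloor$. With $C_0=16C_1$, condition (4) gives $d\ge n/(4L)$ and implies the hypothesis of Lemma 2. We build random instances from $Q_1,\dots,Q_L$. A lower bound on the average error then holds for at least one instance.

Choose $L+1$ disjoint groups of $d$ coordinates in $\mathbb R^n$, called *levels* $0,\dots,L$. Let $\iota_t$ embed $\mathbb R^d$ as level $t$, and put $\bar x_t=\iota_tx_t$. For $1\le t\le L$, define
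$$N_t=\{\iota_{t-1}u+\iota_tQ_tu:u\in\mathbb R^d\},\qquad f_t=\frac{\bar x_{t-1}+\bar x_t}{\sqrt2}\in N_t .$$
Below, $\equiv$ denotes equality modulo $2$. We use three facts.

- Distinct spaces $N_t$ with indices of the same parity are orthogonal.
- The $f_t$ are unit vectors. Consecutive ones have inner product $1/2$, and all other pairs are orthogonal.
- For $w\in\operatorname{span}(\bar x_0,\dots,\bar x_L)$, the projection of $w$ onto $N_t$ is $\langle f_t,w\rangle f_t$.

Let $\Omega$ be the $L\times L$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Let $\mathbf e_1$ denote a first standard basis vector. For $\sigma\in(0,1)$, the solution of $(I-\sigma\Omega)G=\mathbf e_1$ is
$$G_t=\frac2\sigma\cdot\frac{\rho^t-\rho^{2L+2-t}}{1-\rho^{2L+2}} .$$
Indeed, by (5) this expression satisfies $G_t=\frac\sigma2(G_{t-1}+G_{t+1})$, with $G_0=2/\sigma$ and $G_{L+1}=0$. In particular,
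$$\sigma G_L\ge2\rho^L(1-\rho^2)\ge2\theta\rho^L. \tag{14}$$

**Proof of Theorem 2.** Take $A_e=I$ and $y_e=\bar x_0$ for $1\le e\le E$, so $F(0)=1/2$. Give tier $e$ the feature space
$$V_e=\Big(\bigoplus_{t\equiv e}N_t\Big)^{\perp},$$
which has dimension at least $n/2$. The odd team can simulate the odd tiers, and the even team can simulate the even tiers.

Put $\xi_e=g_e/\sqrt{\tau_e}$. By (10), the problem is to minimize
$$\tfrac12\|\xi-\xi^\circ\|^2_{(I-J)^{-1}}\quad\text{subject to }\xi_e\in V_e,\qquad\text{where }\xi^\circ=(\sqrt{\Lambda_1}\,\bar x_0,0,\dots,0).$$
A feasible $\xi$ is optimal if $\xi=\xi^\circ-(I-J)p$ with $p_e\perp V_e$ for every $e$.

*The optimum.* Define an array $c=(c_{e,t})$ by
$$c=\sum_{j\ge0}(J\otimes\Omega)^j(\mathbf e_1\otimes\mathbf e_1).$$
The series converges because $\|J\otimes\Omega\|<1$. Each multiplication by $J\otimes\Omega$ changes both indices by one, so $c_{e,t}=0$ unless $e\equiv t$. We set $c_{e,0}=c_{e,L+1}=0$. Define
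$$p_e=\sqrt{\Lambda_1/2}\,\sum_tc_{e,t}f_t,\qquad\xi^\star=\xi^\circ-(I-J)p .$$
Then $p_e\perp V_e$. For $t\equiv e$,
$$\langle\xi_e^\star,f_t\rangle=\sqrt{\Lambda_1/2}\,\Big(\mathbb 1_{\{e=t=1\}}-c_{e,t}+\sum_{e'}J_{e,e'}\frac{c_{e',t-1}+c_{e',t+1}}2\Big)=0 .$$
Thus $\xi^\star$ is feasible, and hence optimal.

*Its last level.* For $e\not\equiv L$, the level-$L$ component of $\xi_e^\star$ is $\omega_ex_L$, where
$$\omega=\tfrac12\sqrt{\Lambda_1}\,Jc_{\cdot,L}.$$
The entries of $\omega$ with $e\equiv L$ vanish.

Take the inner product with $v$, in the tier index, of the equation $(I-J\otimes\Omega)c=\mathbf e_1\otimes\mathbf e_1$. This shows that $\langle v,c_{\cdot,t}\rangle=v_1G_t$. By (14),
$$\|\omega\|^2\ge\langle v,\omega\rangle^2=\tfrac14\Lambda_1v_1^2\,(\sigma G_L)^2\ge\Lambda_1v_1^2\theta^2r^L .$$

*The error.* An infeasible output has infinite error, so assume that the output $\hat\xi$ is feasible. Since $p_e\perp V_e$ and $(I-J)^{-1}\succeq I/2$,
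$$F(\hat g)-F^\star=\tfrac12\|\hat\xi-\xi^\star\|^2_{(I-J)^{-1}}\ge\tfrac14\sum_{e\not\equiv L}\omega_e^2\operatorname{dist}\big(x_L,\mathbb R\,\iota_L^\top\hat\xi_e\big)^2 .$$
Every tier in this sum belongs to the team that does not hold $Q_L$. By Lemma 2, the expected error is at least $\frac3{16}\Lambda_1v_1^2\theta^2r^{T+1}$. Since $F(0)=1/2$, this is the claim. ∎

**Proof of Proposition 1.** Use the labels $\bar x_0$. For each $t\le L$, the feature space of the tier with the parity of $t$ includes all vectors $\iota_{t-1}u-2\iota_tQ_tu$. The tier with the parity of $L+1$ also gets all of level $L$. Each feature space is the span of these vectors.

Any feasible output has the form
$$\hat g_1+\hat g_2=\sum_{t=1}^L(\iota_{t-1}w_t-2\iota_tQ_tw_t)+\iota_Lw_{L+1}.$$
Here $w_{L+1}$ is the level-$L$ component of the output of the tier that does not hold $Q_L$. The choice $w_t=2^{t-1}x_{t-1}$ fits the labels exactly, so $F^\star=0$.

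The residual $z=\hat g_1+\hat g_2-\bar x_0$ has components $z_0=w_1-x_0$ and $z_t=w_{t+1}-2Q_tw_t$ for $1\le t\le L$. Unrolling this recursion gives
$$2^{-L}w_{L+1}-x_L=\sum_{t=0}^L2^{-t}\,Q_L\cdots Q_{t+1}z_t .$$
By Cauchy–Schwarz, $\operatorname{dist}(x_L,\mathbb Rw_{L+1})^2\le\frac43\|z\|^2$. Lemma 2 now gives $\mathbb E\|z\|^2\ge9/16$. Finally, $F(\hat g)=\|z\|^2F(0)$. ∎

**Proof of Theorem 3(b).** By symmetry, assume $s\ge1/2$. Let the subset of weight $s$ be the odd team and its complement the even team. Give each node the loss
$$F_i(w)=\tfrac12\|w\|^2+\tfrac{\kappa-1}2\|P_iw\|^2-\langle\bar x_0,w\rangle,$$
where $P_i$ projects onto the sum of the spaces $N_t$ known to its team. All Hessians lie between $I$ and $\kappa I$. All minimizers therefore have norm at most one, and Assumption 3 holds.

With $\alpha,\bar\alpha$ as in (12), put $\gamma_t=1+1/\alpha$ for odd $t$ and $\gamma_t=1+1/\bar\alpha$ for even $t$. Then $\gamma_1\le\gamma_2$, and
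$$\sigma:=(\gamma_1\gamma_2)^{-1/2}=\sigma_\kappa(s).$$

A vector $w=\bar x_0-\sum_tc_tf_t$ has $\nabla F(w)=0$ provided that
$$\gamma_tc_t+\tfrac12(c_{t-1}+c_{t+1})=\mathbb 1_{\{t=1\}}/\sqrt2\qquad(1\le t\le L),$$
where $c_0=c_{L+1}=0$. Substitution shows that
$$c_t=\frac{(-1)^{t-1}G_t}{\sqrt{2\gamma_1\gamma_t}}$$
solves this system.

The level-$L$ component of $w^\star$ is thus a multiple of $x_L$. By (14), its squared norm is
$$\frac{c_L^2}2=\frac{G_L^2}{4\gamma_1\gamma_L}\ge\frac{(\sigma G_L)^2}4\ge\theta_\kappa(s)^2\,r_\kappa(s)^L .$$
Either team can compute the server's output, so Lemma 2 applies to its level-$L$ component. Strong convexity gives $F(\hat w)-F^\star\ge\frac12\|\hat w-w^\star\|^2$. Taking expectations proves the bound. ∎

## D Properties of the Rate

**Proof of Proposition 3.** For (a), if $E=2$ then $\sigma^2=J_{12}^2=\Lambda_2$. If $E=3$, then
$$\sigma^2=J_{12}^2+J_{23}^2=\frac{\Lambda_2}{\Lambda_1+\Lambda_2}+\frac{\Lambda_1\Lambda_3}{(\Lambda_1+\Lambda_2)(\Lambda_2+\Lambda_3)} .$$
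Subtracting from one gives both formulas.

For the other parts, consider $P=\operatorname{diag}(\tau)^{-1/2}J\operatorname{diag}(\tau)^{1/2}$, which has spectral radius $\sigma$. It is the transition matrix of a walk on $\{1,\dots,E\}$ that is killed on reaching $E+1$. The walk moves up with probability
$$\pi_1=1,\qquad\pi_e=\frac{\Lambda_{e-1}}{\Lambda_{e-1}+\Lambda_e}\quad(e\ge2),$$
and otherwise moves down.

For (b), the vector with entries $\cos\frac{\pi(e-1)}{2E}$ is a positive eigenvector of $P$. Its eigenvalue is $\cos\frac\pi{2E}$, which therefore equals $\sigma$.

For (c), all $\pi_e\ge1/(1+\beta)$. The positive vector $z_e=\beta^{e/2}$ then satisfies $Pz\le\frac{2\sqrt\beta}{1+\beta}z$ entrywise. Hence $\sigma\le\frac{2\sqrt\beta}{1+\beta}$, and (5) gives $\rho\le\sqrt\beta$.

For (d), $P$ has a positive eigenvector with eigenvalue $\sigma$. So the probability that the walk from state $1$ survives $t$ steps is within constant factors of $\sigma^t$. Increasing one ratio $\Lambda_{e+1}/\Lambda_e$ decreases $\pi_{e+1}$ and leaves the other upward probabilities unchanged.

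Run the old and new walks from state $1$ with the same uniform random variables. Their positions have the same parity. When they coincide, the new walk moves up only if the old one does. The new walk therefore never overtakes the old one, and it survives at least as long. Thus $\sigma$ does not decrease, and neither does $r$. ∎
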